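\documentclass[a4paper,12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\tit}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\fin}{\hfill$\square$\medskip}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{xpl}[thm]{Example}
\newtheorem{prop}[thm]{Proposition}

\title{Dimension-free concentration for Markov chains with variable nonnegative coarse Ricci curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider a Markov chain with sub-Gaussian steps on an $\varepsilon$-geodesic space, whose coarse Ricci curvature is at least a nonnegative, non-increasing function $K$ of the distance to a set $A$. For an equilibrium measure which has a finite first moment and gives positive mass to $A$, we prove that every Lipschitz function concentrates around its mean, at a rate given by a double integral of an average of $K$. The constant in the bound depends only on the mass of $A$. Veysseire had obtained a double integral bound for one function, the distance to an attractive point. For every non-integrable $K$, there is a chain for which our rate is exact to leading order.
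\end{abstract}

\section*{Introduction}

The coarse Ricci curvature of Ollivier \cite{Ol} measures how much one step of a Markov chain contracts the Wasserstein distance $W_1$. Suppose that the steps are sub-Gaussian with variance parameter $s^2$. If the curvature is at least $k>0$ everywhere, then at equilibrium every $1$-Lipschitz function exceeds its mean by $t$ with probability at most $\exp(-k(2-k)t^2/2s^2)$. This is due to Djellout, Guillin and Wu \cite[Proposition 2.10]{DGW}; see also \cite{Ol,ELL}.

That bound is empty when the curvature tends to $0$ at infinity. Veysseire \cite[Theorem 3]{V12} treated a curvature bounded below by a non-increasing function $K\geq0$ of the distance to an attractive point $x_0$. He bounded the tail of $d(\cdot,x_0)$ by $C_0\exp(-\Phi/2s^2)$, where $\Phi''=K$. In high dimension, however, the distance to a point says little about the fluctuations of Lipschitz functions.

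\begin{xpl}
On $\R^n$, the kernel $P_x=\mathcal N((1-k)x,\mathrm{Id})$, with $0<k\leq1$, has curvature $k$. Its equilibrium measure is Gaussian with covariance $\frac{1}{k(2-k)}\mathrm{Id}$. The distance to the origin is of order $\sqrt{n/k}$, whereas $1$-Lipschitz functions fluctuate only on the scale $\sqrt{1/k}$.
\end{xpl}

We prove that a double integral of the curvature governs the deviations of \emph{all} Lipschitz functions from their means. The attractive point is replaced by an arbitrary set $A$ of positive equilibrium mass, and the constant depends on this mass only. As in \cite{V12}, the space is $\varepsilon$-geodesic, the steps are sub-Gaussian and the chain need not be reversible. We also assume a finite first moment at equilibrium, which is automatic in the setting of \cite{V12}. For constant curvature, the leading term of our exponent is exactly that of \cite{DGW}.

Other extensions of the positively curved case use a uniform contraction after several steps \cite{Pa} or up to an additive error \cite{Pe}. Luczak \cite{Lu} and Barbour, Brightwell and Luczak \cite{BBL} allow contraction on a subset only, and bound deviations on the event that the chain has not left it. Here the chain may spend most of its time outside $A$. On compact manifolds of positive curvature, the variance of Lipschitz functions is controlled by the harmonic mean of the curvature \cite{V11}. The idea that nonnegative curvature turns weak information on a measure into strong concentration appears in the work of Milman \cite{Mi} and, for finite reversible chains, of M\"unch \cite{Mu}.

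Our proof uses the room that curvature leaves in the Lipschitz bound for $Pf$. We fill this room with a function of the distance to a subset of $A$, and obtain a new centered $1$-Lipschitz function $f^*$. Then $Pf$ satisfies a drift inequality in terms of $f^*$, and the Lyapunov method of \cite{V12} can be applied to the whole class of centered Lipschitz functions at once.

\section{The concentration inequalities}

Let $(X,d)$ be a Polish space and $P$ a transition kernel such that each $P_x$ has a finite first moment. We write $\mu(f)=\int f\dd\mu$, $Pf(x)=P_x(f)$ and $d_B=d(\cdot,B)$. An equilibrium measure is a probability measure $\pi$ with $\pi P=\pi$.

Throughout, $X$ is $\varepsilon$-geodesic: any two points $x,y$ are joined by a finite sequence of steps, each of length at most $\varepsilon$, whose lengths add up to $d(x,y)$. Following \cite{Ol,V12}, we set
$$\kappa(x,y)=1-\frac{W_1(P_x,P_y)}{d(x,y)},\qquad K_\varepsilon(x)=\inf_{0<d(x,y)\leq\varepsilon}\kappa(x,y).$$
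We use two hypotheses.
\begin{itemize}
\item[(K)] There are a nonempty Borel set $A$ and a non-increasing function $K:\R_+\to[0,1]$ such that $K_\varepsilon(x)\geq K(d_A(x))$ for all $x$.
\item[(S)] There is $s>0$ such that $P\e^{\lambda f}\leq\e^{\lambda Pf+\lambda^2s^2/2}$ for all $1$-Lipschitz $f$ and all $\lambda\in\R$.
\end{itemize}
The requirement $K\leq1$ costs nothing, since $\kappa\leq1$.

\begin{defi}
A profile is a concave nondecreasing function $F:\R_+\to\R_+$ with $F(u)\leq u$. Its rate function is
$$I_F(t)=\frac1{s^2}\int_0^tF(u)\left(2-\frac{F(u)}u\right)\dd u.$$
\end{defi}

Thus $s^2I_F(t)$ lies between $\int_0^tF$ and $2\int_0^tF$. The rate $I_F$ increases with $F$, and $I_{cF}\geq cI_F$ for $0\leq c\leq1$. Put $\beta(u)=1-(1-F(u)/u)^2$. Since $F(u)/u$ is non-increasing,
\begin{equation}\label{mono}
\beta\text{ is non-increasing and }u\beta(u)=s^2I_F'(u)\text{ is nondecreasing.}
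\end{equation}
In particular $\sqrt{I_F(t)}/t$ is non-increasing, so $\sqrt{I_F}$ is subadditive.

Our main result is the following.

\begin{thm}\label{main}
Assume (K) and (S). Let $\pi$ be an equilibrium measure with a finite first moment and $\pi(A)\geq p>0$. Set
$$\bar K(v)=\int_XK(d_A(y)+v)\,\pi(\mathrm dy),\qquad F(u)=\int_0^u\bar K(v)\dd v,\qquad I=I_F.$$
Then for every $1$-Lipschitz function $f$ and every $t\geq0$,
$$\pi\big(f\geq\pi(f)+t\big)\leq\exp\left(-I(t)+C\sqrt{I(t)}\,\ln(2+I(t))\right),$$
where $C$ depends only on $p$.
\end{thm}

\begin{rmk}\label{simple}
For every $0<\alpha<1$, the bound is at most $C(p,\alpha)\e^{-\alpha I(t)}$. Moreover $pK\leq\bar K\leq K$, and comparing $F$ with the profile $p\int_0^uK$ gives
$$I(t)\geq\frac{p(2-p)}{s^2}\int_0^t\!\int_0^uK(v)\dd v\dd u.$$
If $K=k$ is constant, then $I(t)=k(2-k)t^2/2s^2$. The constant $C$ given by the proof is computable but very large.
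\end{rmk}

Under exactly the hypotheses of Veysseire's theorem, no information on $\pi$ is needed.

\begin{thm}\label{attr}
Assume (S), and (K) with $A=\{x_0\}$. Assume that $x_0$ is $\rho$-attractive for some $\rho>0$, that is, $W_1(\delta_{x_0},P_x)\leq d(x,x_0)-\rho$ whenever $\varepsilon<d(x,x_0)\leq2\varepsilon$. Let $\pi$ be any equilibrium measure and $t\geq0$.
\begin{itemize}
\item[(i)] With $F_0(u)=\min\big(u,\ \rho+\int_{2\varepsilon}^{5\varepsilon+u}K(v)\dd v\big)$,
$$\pi\big(d(\cdot,x_0)\geq5\varepsilon+t\big)\leq2\exp\left(-\left(\sqrt{I_{F_0}(t)}-\sqrt3\right)_+^2\right).$$
\item[(ii)] With $R=6\varepsilon+9s^2/\rho$ and a universal constant $C$, every $1$-Lipschitz $f$ satisfies
$$\pi\big(f\geq\pi(f)+t\big)\leq C\exp\left(-\frac1{2s^2}\int_0^t\!\int_0^uK(R+v)\dd v\dd u\right).$$
\end{itemize}
\end{thm}

\begin{rmk}
At distance $l$, the exponent of \cite[Theorem 3]{V12} is $\Phi(l)/2s^2$, where $\Phi(l)=\rho l+\int_{2\varepsilon}^l\int_{2\varepsilon}^uK(v)\dd v\dd u$. The exponent in (i) is equivalent to $(2-K(\infty))\Phi(l)/s^2$ as $l\to\infty$, which is two to four times larger. When $K$ is non-integrable and tends to $0$, coefficients arbitrarily close to $2/s^2$ were already obtained for $d(\cdot,x_0)$ in \cite[Theorem 9 and Remark 11]{V12}. Example \ref{sharp} shows that $2-K(\infty)$ is optimal for every non-integrable $K$.
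\end{rmk}

Dividing the metric by $s$, we take $s=1$ in all the proofs of this section. We write
$$G(u)=\int_0^uK(v)\dd v.$$
The curvature is used only through the next lemma.

\begin{lem}\label{room}
Assume (K). Let $f$ and $D$ be $1$-Lipschitz with $D\geq d_A$, and let $0\leq r\leq\infty$. Then the two functions $Pf\pm G(\min(D,r))$ are $1$-Lipschitz. In particular, so is $Pf$.
\end{lem}

\tit{Proof:}
As $X$ is $\varepsilon$-geodesic, it suffices to consider $x,y$ with $0<d(x,y)\leq\varepsilon$, and we may assume $D(x)\leq D(y)$. Between these points, $G(\min(D,r))$ varies by at most
$$K(D(x))\,d(x,y)\leq K(d_A(x))\,d(x,y)\leq\kappa(x,y)\,d(x,y),$$
and $Pf$ varies by at most $W_1(P_x,P_y)=(1-\kappa(x,y))\,d(x,y)$.\fin

We need the classical Foster--Lyapunov bound in a form where the function may change at each step.

\begin{lem}\label{iter}
Let $\mathcal V$ be a family of nonnegative measurable functions with $\sup_{V\in\mathcal V}V(x)<\infty$ for each $x$. Let $0\leq q<1$ and $M\geq0$. Suppose that for each $V\in\mathcal V$ there is $V^*\in\mathcal V$ with $PV\leq qV^*+(1-q)M$. Then $\pi(V)\leq M$ for every $V\in\mathcal V$ and every equilibrium measure $\pi$.
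\end{lem}

\tit{Proof:}
By induction, $P^nV\leq q^nV_n+M$ for some $V_n\in\mathcal V$. Hence, for $N>0$,
$$\pi(\min(V,N))=\pi(P^n\min(V,N))\leq\pi(\min(q^nV_n+M,N)).$$
Since $q^nV_n\to0$ pointwise, dominated convergence gives $\pi(\min(V,N))\leq M$. Now let $N\to\infty$.\fin

The following lemma refines the argument of \cite[Lemma 8 and Theorem 9]{V12}, from which we take the use of an auxiliary Gaussian variable.

\begin{lem}\label{drift}
Assume (S). Let $F$ be a profile and $m(u)=u-F(u)$. Let $\mathcal G$ be a family of $1$-Lipschitz functions with $\sup_{g\in\mathcal G}g(x)<\infty$ for each $x$. Suppose that for each $g\in\mathcal G$ there is $g^*\in\mathcal G$ with $Pg\leq m(g^*_+)$. Then for every equilibrium measure $\pi$, every $g\in\mathcal G$ and $t\geq0$,
$$\pi(g\geq t)\leq2\exp\left(-\left(\sqrt{I_F(t)}-\sqrt3\right)_+^2\right).$$
\end{lem}

\tit{Proof:}
We may assume $I_F(t)>3$, so that $F\not\equiv0$. Fix $0<\alpha<1$ and put $\tau=\alpha/(1-\alpha)$. By \eqref{mono}, $u^2\beta(u)$ increases continuously from $0$ to $\infty$. Choose $u_1$ with $(1-\alpha)u_1^2\beta(u_1)=2$, and set
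$$\beta_1=\beta(u_1),\qquad\tilde\beta(u)=\beta(\max(u,u_1)),\qquad U(y)=\int_0^yu\tilde\beta(u)\dd u.$$
Then $\alpha U(u_1)=\tau$, and $\alpha I_F(u_1)\leq\alpha\beta_1u_1^2=2\tau$ by \eqref{mono}. The difference $I_F-U$ is maximal at $u_1$, so
\begin{equation}\label{IU}
\alpha I_F\leq\alpha U+\tau.
\end{equation}

Fix $g\in\mathcal G$ and $x\in X$. Put $u=g^*(x)_+$, $b=\tilde\beta(u)$ and $\xi=g-Pg(x)$. We have $g_+\leq|m(u)+\xi|$. Since $\tilde\beta$ is non-increasing, $U(y)\leq U(u)+b(y^2-u^2)/2$ for all $y\geq0$. Therefore
$$U(g_+)\leq U(u)+\frac b2\left((m(u)+\xi)^2-u^2\right).$$
If $Z$ is a standard Gaussian variable, (S) gives
\begin{align*}
P_x\left(\e^{\alpha b(m(u)+\xi)^2/2}\right)&=\E\,P_x\left(\e^{\sqrt{\alpha b}\,Z(m(u)+\xi)}\right)\leq\E\,\e^{\sqrt{\alpha b}\,Zm(u)+\alpha bZ^2/2}\\
&=\frac1{\sqrt{1-\alpha b}}\exp\frac{\alpha b\,m(u)^2}{2(1-\alpha b)}.
\end{align*}
As $m(u)^2\leq(1-b)u^2$, we get
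$$P_x\left(\e^{\alpha U(g_+)}\right)\leq\Gamma\,\e^{\alpha U(u)},\qquad\Gamma=\frac1{\sqrt{1-\alpha b}}\exp\left(-\frac{\alpha(1-\alpha)b^2u^2}{2(1-\alpha b)}\right).$$

Let $\omega=\alpha\beta_1\in(0,\alpha]$ and $q=2/(2+\omega)$. If $u\geq u_1$, then \eqref{mono} gives $b\leq\beta_1$ and $(1-\alpha)b^2u^2\geq2\beta_1$. Using $-\ln(1-y)\leq y/(1-y)$, we find
$$\ln\Gamma\leq\frac{\alpha\left(b-(1-\alpha)b^2u^2\right)}{2(1-\alpha b)}\leq-\frac\omega2\leq\ln q.$$
If $u<u_1$, then $\e^{\alpha U(u)}\leq\e^\tau$ and $\Gamma\leq(1-\omega)^{-1/2}\leq1+\frac\omega{2(1-\omega)}$, so that
$$\frac{\Gamma-q}{1-q}\leq1+\frac{2+\omega}{2(1-\omega)}\leq\frac2{1-\alpha}\leq2\e^\tau.$$
In both cases,
$$P\e^{\alpha U(g_+)}\leq q\,\e^{\alpha U(g^*_+)}+(1-q)\,2\e^{2\tau}.$$
Lemma \ref{iter} and \eqref{IU} yield $\pi(\e^{\alpha I_F(g_+)})\leq2\e^{3\tau}$. Markov's inequality with $\alpha=1-\sqrt{3/I_F(t)}$ concludes.\fin

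Under the hypotheses of Theorem \ref{main}, let $\cF$ be the set of $1$-Lipschitz functions $f$ with $\pi(f)=0$. They satisfy $|f(x)|\leq\int d(x,y)\,\pi(\mathrm dy)$, and the right-hand side is finite and $\pi$-integrable. The set $\cF$ is stable under $P$ and under multiplication by numbers in $[-1,1]$. We first find the scale on which its elements fluctuate.

\begin{prop}\label{scale}
Under the hypotheses of Theorem \ref{main}, suppose $G\not\equiv0$ and define $\ell>0$ by $\ell\,G(\ell)=s^2$. There is $L\geq1$, depending only on $p$, such that
$$\pi\left(\e^{f/(L\ell)}\right)\leq\e^{15}\qquad\text{for all }f\in\cF.$$
\end{prop}

\tit{Proof:}
With $s=1$ we have $G(\ell)=1/\ell$, and $\ell\geq1$ because $G(\ell)\leq\ell$. For $\lambda>0$ let
$$\Lambda(\lambda)=\sup_{f\in\cF}\ln\pi(\e^{\lambda f}),$$
a nonnegative nondecreasing function. For a nonempty Borel set $B\subset A$ let
$$H_B=G(\ell)-G(\min(d_B,\ell)).$$
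Then $0\leq H_B\leq1/\ell$, with $H_B=1/\ell$ on $B$ and $H_B=0$ where $d_B\geq\ell$. By Lemma \ref{room},
\begin{equation}\label{bump}
Pf\pm(H_B-\pi(H_B))\in\cF\qquad\text{for all }f\in\cF.
\end{equation}

\emph{Step 1: $\Lambda$ is linear up to a bounded error.}
Let $a$ be the smallest nonnegative number such that $\pi(f>a)\leq p/2$ for all $f\in\cF$. It exists by Markov's inequality and right-continuity. We claim that
\begin{equation}\label{lin}
\frac p2\,\e^{\lambda a}\leq\e^{\Lambda(\lambda)}\leq\frac{16}p\,\e^{\lambda a}\qquad\text{for }0<\lambda\leq\frac p{2\ell}.
\end{equation}
The lower bound is trivial if $a=0$, and follows from the minimality of $a$ otherwise.

For the upper bound, take $f\in\cF$ and $B=A\cap\{Pf\leq a\}$. Then $\pi(B)\geq p/2$, so $\pi(H_B)\geq p/(2\ell)$. Let $f^*=Pf-H_B+\pi(H_B)\in\cF$. Since $Pf\leq a+\ell$ wherever $H_B>0$,
$$\e^{\lambda Pf}=\e^{\lambda(Pf-H_B)}+(1-\e^{-\lambda H_B})\e^{\lambda Pf}\leq\e^{-\lambda p/(2\ell)}\e^{\lambda f^*}+\frac\lambda\ell\,\e^{\lambda(a+\ell)}.$$
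Put $q=\e^{-\lambda p/(4\ell)}$. We have $\lambda^2/2\leq\lambda p/(4\ell)$, $\e^{\lambda^2/2+\lambda\ell}\leq2$ and $1-q\geq\lambda p/(8\ell)$. So (S) gives
$$P\e^{\lambda f}\leq q\,\e^{\lambda f^*}+(1-q)\frac{16}p\,\e^{\lambda a},$$
and Lemma \ref{iter} proves \eqref{lin}.

We have no useful bound on $a$ yet, but it cancels in the quantity $\Delta(\lambda)=\Lambda(2\lambda)-2\Lambda(\lambda)$. By the Cauchy--Schwarz inequality and \eqref{lin},
\begin{equation}\label{Delta}
0\leq\Delta(\lambda)\leq\ln(64/p^3)\qquad\text{for }0<\lambda\leq p/(4\ell).
\end{equation}

\emph{Step 2: almost extremal functions.}
Let $0<\lambda\leq\lambda_0:=p/(64\ell)$. Choose $f\in\cF$ with $\ln\pi(\e^{\lambda f})\geq\Lambda(\lambda)-\lambda^2/2$, and set
$$g=Pf\in\cF,\qquad w=\e^{\lambda g-\Lambda(\lambda)}.$$
Invariance and (S) give $\pi(\e^{\lambda f})\leq\e^{\lambda^2/2}\pi(\e^{\lambda g})$. Together with the definition of $\Lambda$, this yields
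\begin{equation}\label{w}
\pi(w)\geq1-\lambda^2,\qquad\pi(w^2)\leq\e^{\Delta(\lambda)},\qquad\pi(\sqrt w)\leq\e^{-\Delta(\lambda/2)/2}.
\end{equation}
For $H=\pm H_B$, we have by \eqref{bump} and $|H|\leq1$
$$\pi(w)+\lambda\pi(wH)\leq\pi(w\,\e^{\lambda H})\leq\e^{\lambda\pi(H)}\leq1+\lambda\pi(H)+\lambda^2.$$
Hence $|\pi((w-1)H_B)|\leq2\lambda$.

Apply this to $B=A\cap\{w>5/4\}$, if that set is nonempty. As $\ln w$ is $\lambda$-Lipschitz and $\lambda\ell\leq1/64$, we have $w\geq9/8$ wherever $H_B>0$. So $\pi(B)/(8\ell)\leq2\lambda$, which gives $\pi(B)\leq p/4$. The same bound holds for $B=A\cap\{w<3/4\}$, since then $w\leq7/8$ wherever $H_B>0$. Therefore
\begin{equation}\label{middle}
\pi(3/4\leq w\leq5/4)\geq p/2.
\end{equation}

\emph{Step 3: a value of $\lambda$ at which $\Delta$ is small.}
Keep the notation of Step 2, and suppose that $\theta:=\e^{\Delta(\lambda)}>3/2$. With $z=\sqrt{w/\theta}$,
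$$\frac{w^2}\theta+2\sqrt{\theta w}-3w=\theta z(z+2)(z-1)^2\geq0.$$
On the set in \eqref{middle} we have $\theta z\geq1$ and $z\leq\sqrt{5/6}$, so this expression is at least $1/100$. Integrating and using \eqref{w},
$$\frac p{200}\leq2\e^{(\Delta(\lambda)-\Delta(\lambda/2))/2}-2+3\lambda^2.$$
Since $3\lambda^2\leq p/400$, it follows that $\Delta(\lambda)-\Delta(\lambda/2)\geq2\ln(1+p/800)$. By \eqref{Delta}, this cannot hold for all the values $\lambda=2^{-j}\lambda_0$ with
$$0\leq j\leq N:=\left\lceil\frac{\ln(64/p^3)}{2\ln(1+p/800)}\right\rceil.$$
So one of these values satisfies $\e^{\Delta(\lambda)}\leq3/2$.

\emph{Step 4: conclusion.}
Take this $\lambda$, with the corresponding $g$ and $w$, and write $\Lambda=\Lambda(\lambda)$. By \eqref{w} and the Cauchy--Schwarz inequality,
$$0.99\leq\pi(w)\leq\frac1{25}+\sqrt{\frac32\,\pi(w>1/25)}.$$
Thus $\pi(\lambda g>\Lambda-\ln25)\geq3/5$. If $\Lambda>\ln25$, then $\pi(g<0)\leq2/5$. We have $\pi(g)=0$, $-g\in\cF$ and $\lambda g_-\leq\Lambda\un_{g<0}+\e^{-\lambda g-\Lambda}$, so in that case
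$$\frac35(\Lambda-\ln25)\leq\lambda\pi(g_+)=\lambda\pi(g_-)\leq\frac25\Lambda+1.$$
In all cases $\Lambda\leq3\ln25+5<15$. By monotonicity in $\lambda$, the proposition holds with $L=2^{N+6}/p$.\fin

\begin{rmk}
In the setting of Theorem \ref{main}, suppose that the curvature is at least $k>0$ within distance $s/\sqrt k$ of $A$, and only nonnegative elsewhere. Then $\ell=s/\sqrt k$, so every $1$-Lipschitz function has variance at most $C(p)s^2/k$. Up to the constant, this is the bound one would get if the curvature were at least $k$ everywhere.
\end{rmk}

We can now obtain a drift inequality for the whole class $\cF$.

\begin{thm}\label{param}
Under the hypotheses of Proposition \ref{scale}, let $0<\delta\leq1/2$. There is a number $b$ with $\ell\leq b\leq C_1\ell\ln(1/\delta)$, where $C_1$ depends only on $p$, such that for all $f\in\cF$ and $t\geq0$,
$$\pi(f\geq b+t)\leq2\exp\left(-\left(\sqrt{(1-\delta)I(t)}-\sqrt3\right)_+^2\right).$$
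\end{thm}

\tit{Proof:}
Set $\sigma=L\ell$ and
$$a=\sigma\left(15+\ln\frac2p\right),\qquad r=a+\sigma\left(15+\ln\frac L{p\delta}\right),\qquad b=2a+r+\ell.$$
This $b$ has the required size. By Proposition \ref{scale}, $\pi(g>a)\leq p/2$ for all $g\in\cF$. Applied to $\pi(d_B)-d_B$, the same proposition shows that $\pi(d_B)\leq a$ whenever $\pi(B)\geq p/2$. In particular $\pi(d_A)\leq a$.

Given $f\in\cF$, let $B=A\cap\{Pf\leq a\}$, so that $\pi(B)\geq p/2$, and define
$$D=\max(d_A,d_B-r),\qquad c=\pi(G(D)),\qquad f^*=Pf+G(D)-c.$$
By Lemma \ref{room}, $f^*\in\cF$. On $B$ we have $D=0$ and $f^*\leq a$. Hence $f^*\leq a+d_B\leq a+r+D$ everywhere, and
$$Pf=f^*+c-G(D)\leq f^*+c-G\big((f^*-a-r)_+\big).$$
Because $K\leq1$, the right-hand side is a nondecreasing function of $f^*$. With $u=(f^*-b)_+$ we have $f^*\leq b+u$, and therefore
\begin{equation}\label{pre}
Pf-b\leq u+c-G(a+\ell+u).
\end{equation}

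Let us bound $c$. By concavity, $G(y)\leq(1+y/\ell)G(\ell)\leq L\e^{y/\sigma}G(\ell)$ for $y\geq0$. So $G(D)\leq G(d_A)+L\e^{(d_B-r)/\sigma}G(\ell)$. Proposition \ref{scale}, applied to $d_B-\pi(d_B)$, gives
$$c-\pi(G(d_A))\leq L\e^{15+(a-r)/\sigma}G(\ell)=\delta p\,G(\ell)\leq\delta F(\ell).$$
On the other hand, for every $y\geq0$, Jensen's inequality gives
$$F(y)=\pi(G(d_A+y))-\pi(G(d_A))\leq G(a+y)-\pi(G(d_A)).$$
Inserting these two bounds in \eqref{pre}, we obtain
$$Pf-b\leq u+\delta F(\ell)-F(\ell+u)\leq u-(1-\delta)F(u).$$
Thus Lemma \ref{drift} applies to the family $\{f-b:f\in\cF\}$ and the profile $(1-\delta)F$, whose rate function is at least $(1-\delta)I$.\fin

The main theorem follows by choosing $\delta$.

\tit{Proof of Theorem \ref{main}:}
We may assume $f\in\cF$. Put $J=\sqrt{I(t)}$. If $J<2$, the bound is at least $1$ as soon as $C\geq3$. Otherwise $G\not\equiv0$, and we use Theorem \ref{param} with $\delta=1/J$.

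We have $I(\ell)\leq2\ell G(\ell)=2$ and $b\geq\ell$, so $\sqrt{I(b)}\leq\sqrt2\,b/\ell\leq\sqrt2\,C_1\ln J$. By subadditivity of $\sqrt I$,
$$\sqrt{(1-\delta)I((t-b)_+)}\geq\sqrt{I((t-b)_+)}-\delta J\geq J-\sqrt2\,C_1\ln J-1.$$
Hence there is $C_2$, depending only on $p$, such that
$$\pi(f\geq t)\leq2\exp\left(-(J-C_2\ln J)_+^2\right)\leq2\exp\left(-J^2+2C_2J\ln J\right).$$
(When $t<b$, the middle term equals $2$.) Since $J\geq2$, the factor $2$ can be absorbed in the error term.\fin

\tit{Proof of Theorem \ref{attr}:}
Let $\phi=d(\cdot,x_0)$. Suppose first that $\phi>\varepsilon$ somewhere. We begin by recovering the drift bound of \cite[Lemma 7]{V12}. By Lemma \ref{room}, the function
$$h=P\phi+G(\max(\phi,2\varepsilon))-G(2\varepsilon)\geq P\phi$$
is $1$-Lipschitz. If $\phi(x)>\varepsilon$, an $\varepsilon$-geodesic from $x_0$ to $x$ contains a point $z$ with $\varepsilon<\phi(z)\leq2\varepsilon$. There we have $0\leq h(z)=P\phi(z)\leq\phi(z)-\rho$. So $\rho\leq2\varepsilon$, and $h(x)\leq h(z)+d(z,x)\leq\phi(x)-\rho$. If $\phi(x)\leq\varepsilon$, comparison with any such point $z$ gives $P\phi(x)\leq P\phi(z)+3\varepsilon\leq5\varepsilon$.

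Consequently $g=\phi-5\varepsilon$ satisfies $Pg\leq g_+-F_0(g_+)$. As $F_0$ is a profile, Lemma \ref{drift} with $\mathcal G=\{g\}$ proves (i). Moreover
$$I_{F_0}(t)\geq\int_0^t\min(u,\rho)\dd u\geq\rho t-\rho^2/2\geq\rho(t-\varepsilon).$$
So $\pi$ has a finite first moment, and $\pi(\phi>R)\leq2\e^{-(3-\sqrt3)^2}<1/2$. If $\phi\leq\varepsilon$ everywhere, these two facts and (i) are trivial.

Let $A'=\{\phi\leq R\}$. Since $\phi\leq R+d_{A'}$, hypothesis (K) holds for the set $A'$ and the function $K(R+\cdot)$. Theorem \ref{main} and Remark \ref{simple}, with $p=1/2$ and $\alpha=2/3$, give (ii).\fin

\section{Three examples}

The first two examples test the rate $I$, and the third illustrates the gain in high dimension. We use three known facts. Gaussian kernels with covariance $s^2\mathrm{Id}$ satisfy (S) (see \cite{BG}). Kernels whose supports have diameter at most $2s$ satisfy (S), by Hoeffding's lemma \cite{Ho}. Under the hypotheses of Theorem \ref{attr}, an equilibrium measure exists if closed balls are compact \cite[Proposition 5]{V12}.

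\begin{xpl}[A chain with prescribed curvature]\label{sharp}
Let $K:\R_+\to[0,1]$ be non-increasing and non-integrable, and put $k=K(\infty)$ and $\varepsilon=2/K(0)$. On $\R$, let $P_x=\mathcal N(m(x),1)$, where
$$m(x)=x-b(x),\qquad b(x)=\int_0^xK\big((|y|-1-\varepsilon)_+\big)\dd y.$$
\end{xpl}

The function $m$ is odd and nondecreasing, and $\kappa(x,y)$ is the average of $b'$ between $x$ and $y$. So (K) holds with $A=[-1,1]$, and therefore also with $A=\{0\}$. We can take $s=1$. The origin is $1$-attractive because $b(\varepsilon)=2$. Hence there is an equilibrium measure $\pi$. It has a positive density and a finite first moment, so Theorems \ref{main} and \ref{attr} both apply.

The functions $F$, $F_0$ and $b$ differ from $G$ by bounded amounts on $\R_+$, and $G(u)\to\infty$ with $G(u)/u\to k$. So $I(t)$ and $I_{F_0}(t)$ are both equivalent to $(2-k)\int_0^tb$ as $t\to\infty$. Let us show that this is the true order of $T(t)=-\ln\pi([t,\infty))$, with the true constant.

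For $t>0$ put $y=t-m(m(t))=b(t)+b(m(t))$, which tends to infinity with $t$. From any point of $[m(t),\infty)$, a Gaussian increment of at least $y$ takes the chain to $[t,\infty)$. By invariance,
$$T(t)\leq T(m(t))+(1+o(1))\,y^2/2.$$
The interval $[m(t),t]\subset\R_+$ has length $b(t)$. On it $b'\geq k$, so $y\leq(2-k)b(t)$. Also $b$ is concave there, so $\int_{m(t)}^tb\geq b(t)y/2$. Thus for each $\delta>0$ there is $t_0>0$ such that
$$T(t)\leq T(m(t))+(1+\delta)(2-k)\int_{m(t)}^tb(u)\dd u\qquad\text{for }t\geq t_0.$$
The iterates of $m$ fall below $t_0$ after finitely many steps. Summing gives $T(t)\leq T(t_0)+(1+\delta)(2-k)\int_0^tb$. With our upper bounds, this shows $T(t)\sim I(t)\sim I_{F_0}(t)$. The leading terms in Theorem \ref{main} and Theorem \ref{attr}(i) therefore cannot be improved.

\begin{xpl}[A walk with a sticky boundary]
Let $0<p<1$ and $0<\rho\leq p/2$. On $\N$, the chain moves from $n\geq1$ to $n\pm1$ with probability $(1\mp\rho)/2$. From $0$ it moves to $1$ with probability $\rho(1-p)/p$, and otherwise stays at $0$.
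\end{xpl}

This example shows why $K$ has to be averaged. Take $\varepsilon=s=1$. The measures $P_n$ are stochastically ordered, so their $W_1$ distances are the differences of their means. Hence $\kappa(0,1)=\rho/p$ and $\kappa(n,n+1)=0$ for $n\geq1$, and (K) holds with $A=\{0\}$ and $K=\frac\rho p\un_{[0,1)}$.

Detailed balance gives $\pi(\{0\})=p$ and
$$-\ln\pi([t,\infty))\sim t\ln\frac{1+\rho}{1-\rho}=\left(2\rho+O(\rho^3)\right)t.$$
Here $\bar K=\rho\un_{[0,1)}$, so $I(t)\sim2\rho t$, which is the correct rate to first order in $\rho$. Using $K$ in place of $\bar K$ would give $2\rho t/p$, and the theorem would be false for small $\rho$.

\begin{xpl}[The Langevin algorithm with a subquadratic potential]
Let $1<\gamma<2$, $0<\eta\leq1$ and $V(x)=\frac1\gamma(1+|x|^2)^{\gamma/2}$ on $\R^n$. Let
$$P_x=\mathcal N(x-\eta\nabla V(x),\,2\eta\,\mathrm{Id}).$$
\end{xpl}

We have $s^2=2\eta$ and $\nabla V(x)=\omega(x)x$, with $\omega(x)=(1+|x|^2)^{\gamma/2-1}$. The eigenvalues of the Hessian of $V$ lie in $[(\gamma-1)\omega,1]$. So $\kappa(x,y)$ is at least the minimum of $\eta(\gamma-1)\omega$ on the segment $[x,y]$. The infimum of the curvature is $0$. Since $\omega(x)|x|\to\infty$, the origin is attractive for large $\varepsilon$. Hence there is an equilibrium measure $\pi$, which has moments of all orders and can be taken symmetric.

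Invariance of the second moment reads $\pi(\omega(2-\eta\omega)|x|^2)=2n$, so
$$n\leq\pi(\omega|x|^2)\leq2n.$$
For $|x|\geq1$ we have $\omega|x|^2\geq|x|^\gamma/2$, so the centered ball $A$ of radius $R=(8n)^{1/\gamma}$ has mass at least $1/2$. Now take $\varepsilon=1$ and $K(v)=\eta(\gamma-1)(R+2+v)^{\gamma-2}$. By Remark \ref{simple} with $p=1/2$ and $\alpha=2/3$, every $1$-Lipschitz $f$ satisfies
$$\pi\big(f\geq\pi(f)+t\big)\leq C\exp\left(-\frac{(\gamma-1)\,t^2}{8\,(R+2+t)^{2-\gamma}}\right),$$
with $C$ independent of $n$, $\eta$ and $\gamma$.

For fixed $\gamma$, the fluctuations are thus $O(n^{1/\gamma-1/2})$. This order is optimal. Indeed $\pi(|x|^\gamma)\geq n$ gives $\pi(|x|^2)\geq n^{2/\gamma}$, so some coordinate has variance at least $n^{2/\gamma-1}$. A tail bound on $|x|$, such as those of \cite{V12} or of Altschuler and Talwar \cite{AT}, controls $f$ through $|f(x)-f(0)|\leq|x|$ only on the scale $n^{1/\gamma}$, which is larger by a factor $\sqrt n$.

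\end{document}
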